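# Which limit cycle oscillators allow linear delayed feedback control to change the sign of coupling strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed feedback multiplies the phase response of a stable limit cycle, and hence the strength of any weak coupling, by a factor $\alpha$. Novičenko and Ratas obtained $\alpha<0$ with a controller that is both unstable and nonlinear. We ask which factors a linear controller can produce while keeping the cycle linearly stable. We answer this for every linearly stable cycle, allowing any finite-dimensional time-invariant filter that acts on the difference of outputs one period apart. If the output and the phase response to the input share no nonzero harmonic, only $\alpha=1$ occurs. Otherwise, the attainable set is $(0,\infty)$ when the linearized input–output response has a half-wave symmetry, and $\mathbb R\setminus\{0\}$ when it has none. In the last case, every negative factor is reached with a single, arbitrarily weak, unstable degree of freedom. For the Landau–Stuart and van der Pol oscillators with linear inputs and outputs, no such filter reverses the coupling, even with access to the whole state.

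> A clock whose escapement treats both swings alike repeats its motion in mirror image every half period. A spiking neuron does not. This difference decides whether a linear circuit, fed with the change of the output over one period, can make an oscillator react to its neighbors in the opposite way. The reversal needs an unstable element that grows without oscillating. In a mirror-symmetric oscillator, such an element is cut off from the phase. Any asymmetry of the linear response reconnects the two, provided that the circuit can influence the phase at all. This holds even when the asymmetry is invisible in both the output waveform and the phase response curve.

## I. Introduction

Delayed feedback control (DFC) [1] leaves a periodic orbit unchanged and multiplies its phase response curve (PRC) by a constant $\alpha$ [2]. In a weakly coupled network, it therefore rescales the coupling strength [3]. For a stable cycle under conventional DFC, the odd-number limitation [4,5] forces $\alpha>0$.

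Novičenko and Ratas [6] reached $\alpha<0$ by adding an unstable degree of freedom, an idea due to Pyragas [7]. Their controller multiplies this variable by the measured output. They show that, within their scheme, the product is needed when the gain and the instability are small. Earlier, Pyragas, Pyragas, and Benner [8] found by averaging that an unstable controller needs nonlinear coupling near a subcritical Hopf bifurcation. Both arguments concern a particular controller in a particular limit. They leave open whether nonlinearity is needed in principle.

Other general results do not decide this. Sieber's stabilizability theorem [9] uses time-periodic or state-dependent gains. The theory of DFC for symmetric orbits [10–12] treats static gains and delays that are fractions of the period.

Here we determine the exact set of factors produced by linear filters of arbitrary order. To our knowledge, this question has not been considered before. The main step constructs a sign-reversing filter with only one unstable eigenvalue, without any genericity assumption. It uses harmonic transfer functions [13] and an idea from decentralized control [14]: closing some loops can make a mode accessible from another loop.

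Section II states the classification and Sec. III proves it. Section IV applies it to standard oscillators. Section V extends the obstruction to symmetric locked states at finite coupling, and Sec. VI concludes. Three auxiliary proofs are given in the appendices.

## II. Problem formulation

### A. Oscillator and its linear response

Consider an oscillator with input $r$ and output $s$,
$$\dot x=f(x,r),\qquad s=g(x),\tag{1}$$
where $f$ and $g$ are $C^2$. The input and output may be scalars, as in Ref. [6], or vectors. For $r=0$, let $\xi(t)$ be a limit cycle of period $T=2\pi/\Omega$. We assume that it is *linearly stable*: the Floquet multiplier $1$ is algebraically simple, and all others lie inside the unit circle.

Along the cycle, put $A=D_1f$, $p=D_2f$, and $q^\top=Dg$. Let $\Phi(t,t')$ be the evolution matrix of $A(t)$, and let $v(t)$ be the PRC, normalized by $v^\top\dot\xi=1$. Define
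$$y=q^\top\dot\xi,\qquad z=p^\top v,\qquad h(t,t')=q^\top(t)\Phi(t,t')p(t'),\tag{2}$$
with $h=0$ for $t<t'$. These are the derivative of the output, the phase response to the input, and the impulse response. Linear stability gives, for some $\gamma>0$,
$$h(t,t')=y(t)z^\top(t')+O\big(e^{-\gamma(t-t')}\big),\qquad t\ge t'.\tag{3}$$

Fourier coefficients are denoted by subscripts, as in $y(t)=\sum_k y_ke^{ik\Omega t}$. Since $y$ is a derivative, $y_0=0$.

### B. Linear delayed feedback and the rescaling factor

A *filter* is a controller
$$\begin{aligned}\dot w&=Fw+B\,[s(t-T)-s(t)],\\ r&=Lw+K_\infty[s(t-T)-s(t)],\end{aligned}\tag{4}$$
with constant real matrices. Its order, $\dim w$, is any finite number, and $F$ may be unstable. Its transfer function is
$$K(\lambda)=K_\infty+L(\lambda-F)^{-1}B.$$
Conventional DFC has order zero. The final controller of Ref. [6] becomes a first-order filter when its nonlinear term is removed.

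We call the filter *admissible* if $(\xi,0)$ is a linearly stable cycle of Eqs. (1) and (4). The cycle is then orbitally asymptotically stable with asymptotic phase [15]. Appendix A shows that, for an admissible filter, $F$ has no eigenvalue in $i\Omega\mathbb Z$ and the PRC for perturbations of $x$ is $\alpha v(t)$, where
$$\frac1\alpha=1+T\sum_k z_{-k}^\top K(ik\Omega)\,y_k .\tag{5}$$
Thus a weak coupling of strength $\varepsilon$ enters the phase model as $\varepsilon_{\rm eff}=\alpha\varepsilon$. For a constant scalar gain, Eq. (5) is the known formula $\alpha=(1+KC)^{-1}$ with $C=\int_0^Tzy\,dt$ [2,3].

### C. Attainable values of the factor

An integer $k_0$ is a *common harmonic* if $y_{k_0}\ne0$ and $z_{k_0}\neq0$. The oscillator is *half-wave symmetric* if, for some $\theta>0$ and all $t,t'$,
$$y(t+\theta)=-y(t),\qquad h(t+\theta,t'+\theta)=h(t,t').\tag{6}$$
Both properties involve only input–output data.

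**Theorem.** *Let $\xi$ be a linearly stable cycle of Eq. (1), and let $\mathcal A$ be the set of factors $\alpha$ of all admissible filters (4).*

*(a) If there is no common harmonic, then $\mathcal A=\{1\}$.*

*(b) If there is a common harmonic and the oscillator is half-wave symmetric, then $\mathcal A=(0,\infty)$.*

*(c) If there is a common harmonic and the oscillator is not half-wave symmetric, then $\mathcal A=\mathbb R\setminus\{0\}$.*

*In cases (b) and (c), each $\alpha>0$ is attained by a stable filter of order at most two. In case (c), each $\alpha<0$ is attained by a filter whose matrix $F$ has exactly one eigenvalue in the closed right half-plane. This eigenvalue is simple and positive, and it can be taken arbitrarily small.*

Case (a) follows at once from Eq. (5), since the zero filter is admissible.

## III. One oscillator under linear delayed feedback control

We first express admissibility in terms of periodic functions and prove that symmetry excludes negative factors. We then construct filters that change the magnitude of $\alpha$ and, in case (c), its sign.

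### A. Stability criterion

On square-integrable $T$-periodic functions, define
$$[M(\lambda)u](t)=\int_0^\infty\big[h(t,t-\tau)-h(t-T,t-\tau)\big]e^{-\lambda\tau}u(t-\tau)\,d\tau .\tag{7}$$
An input $e^{\lambda t}u(t)$ produces the output difference $\delta s(t)-\delta s(t-T)=e^{\lambda t}M(\lambda)u$.

By Eq. (3), the bracket in Eq. (7) is $O(e^{-\gamma\tau})$. Hence $M(\lambda)$ is a Hilbert–Schmidt operator, holomorphic for $\operatorname{Re}\lambda>-\gamma$. It is bounded, together with its derivative, for $\operatorname{Re}\lambda\ge-\gamma/2$, and it tends to zero as $\operatorname{Re}\lambda\to\infty$. At $\lambda=0$, the integral telescopes over periods and Eq. (3) gives
$$M(0)u=y\int_0^Tz^\top u\,dt,\qquad M_{kl}(0)=T\,y_kz_{-l}^\top ,\tag{8}$$
where $M_{kl}$ are the matrix elements in the Fourier basis.

Let $h_m(\tau)$ be the Fourier coefficients of $t\mapsto h(t,t-\tau)$. For $\operatorname{Re}\lambda>0$,
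$$M_{kl}(\lambda)=(1-e^{-\lambda T})\int_0^\infty h_{k-l}(\tau)e^{-(\lambda+il\Omega)\tau}d\tau .\tag{9}$$
In particular, $M_{kl}\not\equiv0$ if and only if $h_{k-l}\not\equiv0$.

Put $S=\{\operatorname{Re}\lambda\ge0,\ |\operatorname{Im}\lambda|\le\Omega/2\}$. The following criterion is proved in Appendix B.

**Lemma 1.** *A filter is admissible if and only if, for every $\lambda\in S$, the system*
$$(\partial_t+\lambda-F)w=-BM(\lambda)u,\qquad u=Lw-K_\infty M(\lambda)u\tag{10}$$
*has no nonzero $T$-periodic solution $(w,u)$.*

Where $w$ can be eliminated, Eq. (10) becomes
$$[I+\mathsf K(\lambda)M(\lambda)]u=0,\qquad \mathsf K(\lambda)=\operatorname{diag}_k K(\lambda+ik\Omega).\tag{11}$$

### B. Half-wave symmetry excludes a negative factor

Assume Eq. (6), and take an admissible filter. The monodromy operator depends continuously on $F$, and its multiplier $1$ persists. Admissibility and the sign of $\alpha$ therefore survive small changes of $F$. After multiplying $F$ by a number close to $1$, we may assume that none of its eigenvalues has imaginary part in $\Omega\mathbb Z\setminus\{0\}$.

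Let $\mathcal X$ be the space of real $T$-periodic functions with $u(t+\theta)=-u(t)$. By Eq. (6), $M(\lambda)$ preserves this property for real $\lambda$. Such functions have no zeroth harmonic. Hence $\mathsf K(\lambda)$ is bounded on them, uniformly for $\lambda\ge0$, *whatever real eigenvalues $F$ has*.

Thus $\mathsf K(\lambda)M(\lambda)$, $0\le\lambda<\infty$, is a continuous path of compact real operators on $\mathcal X$ that tends to zero. By Lemma 1, none of them has the eigenvalue $-1$. Non-real eigenvalues come in conjugate pairs, so the number of real eigenvalues below $-1$, counted with multiplicity, has constant parity. It is zero for large $\lambda$, and therefore even at $\lambda=0$.

Since $y$ changes sign under the shift, Eqs. (5) and (8) show that the operator at $\lambda=0$ has rank at most one and trace $1/\alpha-1$. Consequently $1/\alpha-1>-1$, that is, $\alpha>0$.

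If $F$ has no positive eigenvalue, the same argument applies on all real periodic functions, without any symmetry. This recovers the odd-number limitation and shows that the single unstable eigenvalue in the Theorem cannot be removed.

### C. Changing the magnitude of the factor

For the constructions, we may assume that the input and output are scalar. Indeed, we will use only that finitely many of the quantities $y_k$, $z_k$, $h_m$ are nonzero. They remain nonzero when the input is restricted to a generic real direction and the output is projected on a generic real direction.

For a diagonal operator $X=\operatorname{diag}(X_k)$ with $(X_k)\in\ell^2$, define the Fredholm determinant
$$\Delta(\lambda,X)=\det[I+XM(\lambda)].$$
The product $XM$ is of trace class. We use the following standard facts [16]: $\det(I+\cdot)$ is holomorphic on the trace class, is bounded and Lipschitz on bounded sets, and vanishes exactly when the operator is not invertible.

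The determinant is affine in each $X_k$. With $E_0$ the projection on the zeroth harmonic, define $N$ by
$$\Delta(\lambda,X+\eta E_0)=\Delta(\lambda,X)+\eta N(\lambda,X).\tag{12}$$
Equation (8) and $y_0=0$ give
$$\Delta(0,X)=1+T\sum_kX_ky_kz_{-k},\qquad N(0,X)=0.\tag{13}$$

Each filter below is a stable filter with $K_\infty=0$, possibly in parallel with one term $\kappa_0/(\lambda-\Lambda)$, where $\kappa_0\ne0$ and $\Lambda>0$. Put
$$\chi(\lambda)=\Delta(\lambda,\mathsf K(\lambda)),\qquad \hat\chi(\lambda)=\frac{\lambda-\Lambda}{\lambda+\Lambda}\,\chi(\lambda),$$
with $\hat\chi=\chi$ if the unstable term is absent. On $S$, only the zeroth entry of $\mathsf K$ can have a pole, so $\hat\chi$ has none.

*If $\hat\chi$ has no zeros in $S$, the filter is admissible and $\alpha=1/\chi(0)$.* For $\lambda\ne\Lambda$, the condition of Lemma 1 follows from Eq. (11). At $\lambda=\Lambda$, Eq. (10) gives $(Mu)_0=0$ and all the other rows of Eq. (11). These equations have a determinant proportional to $\hat\chi(\Lambda)$, so $u=0$ and then $w=0$. The value of $\alpha$ follows from Eqs. (5) and (13).

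Fix a common harmonic $k_0$ and a complex number $a$ with
$$2T\operatorname{Re}(a\,y_{k_0}z_{-k_0})=-1.\tag{14}$$
Let $D^*$ be diagonal, with entries $a$ at $k_0$, $\bar a$ at $-k_0$, and zero elsewhere. Consider a resonator of bandwidth $\nu>0$,
$$Q_\nu(\lambda)=\frac{a\nu}{\lambda-ik_0\Omega+\nu}+\frac{\bar a\nu}{\lambda+ik_0\Omega+\nu}.\tag{15}$$
On $S$ we have $|\lambda+im\Omega+\nu|\ge|m|\Omega/2$ for $m\neq0$. The diagonal operator of $Q_\nu$ is therefore $\frac{\nu}{\lambda+\nu}D^*+O(\nu)$ in $\ell^2$, uniformly on $S$.

**Lemma 2.** *Let $K$ be a filter of the above form whose $\hat\chi$ has no zeros in $S$, and let $\rho>0$. For small $\nu$, adding a suitable real multiple of $Q_\nu$ preserves this property and multiplies $\chi(0)$ by $\rho$.*

*Proof.* The function $\hat\chi$ tends to $1$ at infinity, so it is bounded away from zero on $S$. By Eq. (12), the ratio
$$\Psi(\lambda,X)=\Delta(\lambda,\mathsf K(\lambda)+X)/\chi(\lambda)$$
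is bounded and Lipschitz in $X$ on bounded sets, uniformly for $\lambda\in S$.

Write $\Psi(\lambda,\zeta D^*)=1+\zeta\psi(\lambda,\zeta)$. For bounded $\zeta$, the function $\psi$ is bounded on $S$ and holomorphic near $\lambda=0$. By Eqs. (13) and (14), $\psi=-1/\chi(0)+O(|\lambda|)$. Since $|\nu\lambda/(\lambda+\nu)|\le\nu$ on $S$, adding $\beta\chi(0)Q_\nu$ multiplies $\hat\chi$ by
$$1-\frac{\beta\nu}{\lambda+\nu}+O(\nu),$$
uniformly for bounded $\beta$.

At $\lambda=0$, this multiplier is exactly affine in $\beta$, so it equals $\rho$ for some real $\beta=1-\rho+O(\nu)$. On $S$ it is then $(\lambda+\rho\nu)/(\lambda+\nu)+O(\nu)$. The fraction has modulus at least $\min(1,\rho)$. ∎

Applied to $K=0$, Lemma 2 gives every $\alpha>0$. Together with Sec. III B, this proves case (b). For case (c), it remains to find a filter with zero-free $\hat\chi$, small $\Lambda$, and $\chi(0)<0$.

### D. Connecting the zeroth harmonic to the phase

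Let $H=\{m:h_m\not\equiv0\}$. Since $h$ is real, $H=-H$. By Eqs. (8) and (9), $k+l\in H$ whenever $y_k\ne0$ and $z_l\ne0$. In particular $2k_0\in H$, so $H$ generates a group $d\mathbb Z$ with $d\ge1$.

Suppose that $k_0\notin d\mathbb Z$, and put $\theta=T/d$. Then $h$ is invariant under the shift by $\theta$, and $e^{ik_0\Omega\theta}=-1$. If $y_k\ne0$, then $k+k_0\in d\mathbb Z$, so $e^{ik\Omega\theta}=-1$ as well. This is exactly the symmetry (6).

In case (c), therefore,
$$k_0=m_1+\dots+m_J,\qquad m_1,\dots,m_J\in H.\tag{16}$$
This argument holds for vector inputs and outputs. The reduction to scalars need only preserve $y_{k_0}$, $z_{k_0}$, and $h_{m_1},\dots,h_{m_J}$.

Equation (16) is a chain of harmonics from $0$ to $k_0$. Closing loops along the chain connects the zeroth harmonic to the phase, in the following sense.

**Lemma 3.** *Under Eq. (16), there is a finitely supported diagonal $D$, with $D_0=0$ and $D_{-l}=\bar D_l$, such that $\Delta(0,\zeta D)=1-\zeta$ and, near $(\lambda,\zeta)=(0,1)$,*
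$$N(\lambda,\zeta D)=c\lambda^j+O(|\lambda|^{j+1})+O\big(|\Delta(\lambda,\zeta D)|\big)\tag{17}$$
*for some real $c\ne0$ and some integer $j\ge1$.*

The proof is given in Appendix C.

### E. Changing the sign with one unstable degree of freedom

When $j$ is large, the connection (17) is very weak at small $\lambda$. We compensate by using the stable part of the filter to create a Floquet exponent of high multiplicity near zero. A very small feedback through the zeroth harmonic can then move the whole cluster of exponents to the left.

**The filter.** Put $n=4j$. Let $U(\omega)$ be a Taylor polynomial of
$$\exp\Big(n\sum_{m=1}^{n-1}\omega^m/m\Big),$$
of degree at least $n$ and high enough that $U$ has no zeros in $|\omega|\le1$. Then $U(1)>0$ and $(1-\omega)^nU(\omega)=1+O(\omega^n)$. For $b=(b_0,\dots,b_{n-1})$, define
$$\phi_b(\sigma)=1-(1-\omega)^nU(\omega)+\omega^n\sum_{m=0}^{n-1}b_m(1-\omega)^m,\qquad \omega=\frac1{1+\sigma}.\tag{18}$$
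This is a polynomial in $\omega$ divisible by $\omega^n$. We take
$$K(\lambda)=\sum_lD_l\,\phi_b\!\left(\frac{\lambda-il\Omega}{\nu}\right)+\frac{\nu\kappa}{\lambda-\nu^2}.\tag{19}$$
For real $b$ and $\kappa$ and for $\nu>0$, this is a real rational function. The sum is stable, and the only unstable pole is $\Lambda=\nu^2$.

With $\lambda=\nu\sigma$, we have
$$\mathsf K(\lambda)=\phi_b(\sigma)D+\frac{\kappa}{\sigma-\nu}E_0+Y,\qquad \|Y\|_{\ell^2}=O(\nu^n+\nu|\kappa|).\tag{20}$$
The remainder $Y$ collects the action of each term of Eq. (19) on harmonics other than its own. The bound is uniform for bounded $b$, both for $\lambda\in S$ and for $|\sigma|\le1/2$. Every denominator in $Y$ contains a nonzero multiple of $i\Omega$, so $Y$ is jointly holomorphic in $(\sigma,\nu,\kappa,b)$ near the origin.

The same is true of
$$\Xi(\sigma)=(\sigma-\nu)\chi(\nu\sigma)=(\sigma-\nu)\tilde\Delta(\sigma)+\kappa\tilde N(\sigma),\tag{21}$$
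where $\tilde\Delta$ and $\tilde N$ are $\Delta$ and $N$ evaluated at $(\nu\sigma,\phi_b(\sigma)D+Y)$. These functions are real for real arguments. We choose $b$ and $\kappa$ so that $\Xi$ has a zero of order $n+1$ at $\sigma=-\nu$.

**Choice of $b$.** At $\nu=\kappa=0$, using $1-\omega=\sigma\omega$,
$$\Xi=\sigma[1-\phi_b(\sigma)]=\sigma^{n+1}\omega^nU(\omega)-\sum_{m=0}^{n-1}b_m\sigma^{m+1}\omega^{n+m}.$$
The Jacobian of $(\Xi'(0),\dots,\Xi^{(n)}(0))$ with respect to $b$ is triangular with nonzero diagonal. By the implicit function theorem, the equations
$$\Xi'(-\nu)=\dots=\Xi^{(n)}(-\nu)=0$$
define a real analytic $b(\nu,\kappa)$ with $b(0,0)=0$. With this choice,
$$\Xi(\sigma)=\Xi(-\nu)+(\sigma+\nu)^{n+1}W(\sigma),\tag{22}$$
where $W$ is holomorphic in $(\sigma,\nu,\kappa)$ and equals $U(1)$ at the origin. Fix $\sigma_1>0$ so that $W\ne0$ for $|\sigma|\le\sigma_1$ and all small $\nu,\kappa$.

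**Choice of $\kappa$.** Put $\kappa=\beta\nu^{2j+1}$, with $\beta$ in a bounded interval. Differentiating Eqs. (21) and (22) at $\sigma=\nu$ gives
$$\tilde\Delta(\nu)=O(\nu^n+|\kappa|)=O(\nu^{2j+1}).$$
By Eq. (20), $Y=O(\nu^{2j+1})$, so also $\Delta(\nu^2,\phi_b(\nu)D)=O(\nu^{2j+1})$. Since $\phi_b(\nu)\to1$, Lemma 3 yields
$$\tilde N(\nu)=c\nu^{2j}+O(\nu^{2j+1}).$$
Comparing Eqs. (21) and (22) themselves at $\sigma=\nu$, we obtain
$$\Xi(-\nu)=\kappa\tilde N(\nu)-(2\nu)^{n+1}W(\nu)=\nu^{n+1}\big[\beta c-2^{n+1}U(1)+O(\nu)\big].$$
By the intermediate value theorem, $\Xi(-\nu)=0$ for some $\beta=2^{n+1}U(1)/c+O(\nu)$. In particular, $\kappa\ne0$.

**Stability and sign.** For $|\sigma|\le\sigma_1$, we now have
$$\hat\chi(\nu\sigma)=\frac{\Xi(\sigma)}{\sigma+\nu}=(\sigma+\nu)^nW(\sigma),$$
which does not vanish for $\operatorname{Re}\sigma\ge0$.

In the rest of $S$, Eq. (20) gives $\mathsf K=\phi_0(\sigma)D+o(1)$ uniformly as $\nu\to0$. Moreover, $\phi_0(\sigma)[M(\lambda)-M(0)]=O(\nu)$, because $\phi_0=O(\nu/|\lambda+\nu|)$ and $M(\lambda)-M(0)=O(|\lambda|)$. Hence
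$$\chi=\Delta(0,\phi_0(\sigma)D)+o(1)=\Big(\frac{\sigma}{1+\sigma}\Big)^nU(\omega)+o(1),$$
which is bounded away from zero there.

Thus $\hat\chi$ has no zeros in $S$ for all small $\nu$. Finally,
$$\frac1\alpha=\chi(0)=-\frac{\Xi(0)}{\nu}=-\nu^nW(0)<0.\tag{23}$$
Lemma 2, with a second and smaller bandwidth, turns this factor into any prescribed negative number and adds only stable poles. This completes the proof of the Theorem. ∎

### F. A third-order filter

A much smaller filter suffices when the connection is direct. For a scalar input and output, put $\mu=M'_{0k_0}(0)$. By Eq. (9), this measures the response of the mean output to an input at the harmonic $k_0$. Assume that
$$z_0\,\mu\ne0.\tag{24}$$
Expanding the determinant on the harmonics $0,\pm k_0$, with Eqs. (8) and (14), gives
$$N(\lambda,D^*)=c\lambda+O(\lambda^2),\qquad c=-2Tz_0\operatorname{Re}(a\,y_{k_0}\mu).$$
The line (14) in the $a$ plane misses the origin, so we can choose $a$ on it with $c\ne0$. Put $\ell=\nu c^2/4$ and
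$$K(\lambda)=\beta Q_\nu(\lambda)+\frac{\nu c}{\lambda-\nu\ell},\tag{25}$$
where $\beta=1+O(\nu)$ is fixed by the linear equation $\chi(0)=-\ell$.

*Under Eq. (24), this third-order filter is admissible for small $\nu$, with $\alpha=-4/(\nu c^2)$.*

To see this, write $\Xi=(\sigma-\ell)\chi=(\sigma-\ell)\tilde\Delta+c\tilde N$ as before. Now $\tilde\Delta=\sigma/(1+\sigma)+O(\nu)$, and Eq. (13) gives $\tilde N=O(\nu|\sigma|)$. There are therefore no zeros in $S$ with $|\sigma|\ge1/2$, and by Rouché's theorem there are exactly two in $|\sigma|<1/2$. Setting $\sigma=\ell\varsigma$ and using $\tilde\Delta(0)=-\ell$, we find
$$\ell^{-2}\Xi\to(\varsigma-1)^2+4\varsigma=(\varsigma+1)^2$$
locally uniformly. Both zeros thus lie in the left half-plane. By Lemma 2, order five then suffices for every negative factor.

### G. Summary and limitations

The sign-reversing filter is a bank of stable band-pass filters in parallel with one weakly unstable first-order element. The band-pass filters take over the role that the nonlinear product plays in Ref. [6].

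The construction has three limitations:

- Its coefficients depend on the impulse response $h$, which must be known or measured.
- We have no uniform bound on its order when Eq. (24) fails.
- The controlled cycle has Floquet exponents close to zero. The phase model applies only to couplings that are small for the chosen filter, and we do not estimate the basin of attraction.

## IV. Application to standard oscillators

### A. Oscillators with a mirror symmetry

Suppose that a matrix $R$ with $R^2=I$ satisfies
$$f(Rx,-r)=Rf(x,r),\qquad g(Rx)=-g(x),\qquad \xi(t+T/2)=R\xi(t).\tag{26}$$
Differentiation gives
$$A(t+\tfrac T2)=RA(t)R,\qquad p(t+\tfrac T2)=-Rp(t),\qquad q^\top(t+\tfrac T2)=-q^\top(t)R.\tag{27}$$
Hence Eq. (6) holds with $\theta=T/2$, and no admissible filter has $\alpha<0$.

With $R=-I$, this covers the Landau–Stuart and van der Pol oscillators with additive inputs and linear outputs. It includes full access to the state, $\dot x=f(x)+r$ and $s=x$.

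### B. Landau–Stuart oscillator with three different outputs

Take the model used in Ref. [6],
$$\dot x_1=x_1(1-|x|^2)-x_2,\qquad \dot x_2=x_2(1-|x|^2)+x_1+r,$$
for which $\xi=(\cos t,\sin t)$ and $z=\cos t$. All three cases occur.

| Output $s$ | $y(t)$ | Attainable factors |
|---|---|---|
| $x_1^2$ | $-\sin2t$ | $\{1\}$ |
| $x_1$ | $-\sin t$ | $(0,\infty)$ |
| $x_1+\eta(x_1^2+x_2^2-1)$, $\eta\ne0$ | $-\sin t$ | $\mathbb R\setminus\{0\}$ |

In the last row, the first condition of Eq. (6) requires $\theta$ to be an odd multiple of $\pi$. The second condition then fails, because $h(t,t)=2\eta\sin t$.

The last two rows have the same output waveform and the same PRC. The phase model alone therefore cannot decide whether linear sign reversal is possible.

### C. FitzHugh–Nagumo oscillator

For the neuron model of Ref. [6],
$$\dot x_1=x_1-x_1^3/3-x_2+0.5,\qquad \dot x_2=\epsilon[(1+r)x_1+0.7-0.8x_2],\qquad s=x_1^2+x_2,$$
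we have $h(t,t)=\epsilon\xi_1(t)$. Under Eq. (6), $\xi_1$ would be $\theta$-periodic. The first equation would then make $\xi_2$, and hence $y$, $\theta$-periodic too, which forces $y=0$.

Case (b) is therefore impossible. If there is a common harmonic, for example if $C\ne0$, a linear filter reverses the coupling.

### D. Skewness of the output

For a scalar output with mean $\bar s$, Eq. (6) implies $s(t+\theta)-\bar s=-[s(t)-\bar s]$. The third central moment of $s$ then vanishes. A common harmonic and a nonzero skewness are therefore sufficient for case (c).

Any oscillator of case (b) with a scalar output moves to case (c) if its sensor reports $s+\eta(s-\bar s)^2$ with small $\eta\ne0$. Indeed, the common harmonic persists, and the third central moment has derivative $3\operatorname{Var}[(s-\bar s)^2]>0$ at $\eta=0$.

## V. Unstable phase difference of symmetric oscillators

One purpose of sign reversal in Ref. [6] is the non-invasive stabilization of an unstable locked state. For symmetric oscillators, one might try to evade Sec. III B by letting the filter depend on $\varepsilon$, so that phase reduction no longer applies. This also fails in the following two settings.

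Let $f$ and $g$ obey Eq. (26). In the first setting, one oscillator is driven by a force $\varepsilon G(t,x)$ with $G(t+T_u/2,Rx)=RG(t,x)$. In the second, two identical oscillators with identical filters are mutually coupled by $\varepsilon G(x',x)$, with $G(Rx',Rx)=RG(x',x)$.

Consider a locked orbit with $x(t+T_u/2)=Rx(t)$, in-phase or anti-phase in the second setting, and set the delay to $T_u$. Its perturbations obey variational equations of the single-oscillator form, whose coefficients satisfy Eq. (27) with period $T_u$. For the pair, we mean perturbations transverse to the in-phase or anti-phase subspace. Let $\Phi_u(t)$ be their control-free evolution matrix.

**Proposition.** *In either setting, if $\det[I-R\Phi_u(T_u/2)]<0$, then no filter (4) with delay $T_u$ makes the locked orbit linearly stable.*

*Proof.* We use Nakajima's argument [4] over half a period, as in Refs. [10,11]. Replace $\delta s(t-T_u)$ by $e^{-\lambda T_u}\delta s(t)$, and let $V_\lambda(t)$ be the evolution matrix of the resulting ordinary equation for $(\delta x,\delta w)$. With $\hat R=\operatorname{diag}(R,-I)$, Eq. (27) gives $V_\lambda(T_u)=[\hat RV_\lambda(T_u/2)]^2$. Every zero of
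$$P(\lambda)=\det\big[I-e^{-\lambda T_u/2}\hat RV_\lambda(T_u/2)\big]$$
is therefore a Floquet exponent of the delay equation.

We have $P(\lambda)\to1$ as $\lambda\to+\infty$. At $\lambda=0$, the equation is block triangular, so
$$P(0)=\det[I-R\Phi_u(T_u/2)]\,\det\big(I+e^{FT_u/2}\big).$$
The last determinant equals $|\det(I+ie^{FT_u/4})|^2\ge0$. Hence $P(0)\le0$, and $P$ has a zero $\lambda\ge0$. For the pair, this exponent is transverse and so is additional to the trivial one. ∎

The hypothesis holds for a linearly unstable phase difference at weak coupling. At $\varepsilon=0$, the matrix $R\Phi(T/2,0)$ has the simple eigenvalue $1$, and its other eigenvalues lie inside the unit circle. Instability of a nearby locked orbit means that this simple eigenvalue has moved above $1$.

## VI. Conclusions and discussions

For a linearly stable cycle, finite-dimensional linear filters with delay equal to the period produce one of three sets of rescaling factors: $\{1\}$, $(0,\infty)$, or $\mathbb R\setminus\{0\}$. Given a common harmonic, the nonlinear term of Ref. [6] can be replaced by linear filtering exactly when the oscillator has no half-wave symmetry. The replacement needs no additional unstable degree of freedom.

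The result also suggests why nonlinear coupling appeared necessary in averaged descriptions [8]. The Hopf normal form is mirror symmetric even when the original system is not, so averaging removes the terms that a linear filter would use.

Two quantitative questions remain. One is the least filter order when Eq. (24) fails. The other is how quickly the best stability margin of a sign-reversing filter shrinks as the oscillator approaches half-wave symmetry.

## Appendix A: Phase response curve of the controlled oscillator

The variational equations of Eqs. (1) and (4) are
$$\delta\dot x=A\,\delta x+p\,\delta r,\qquad \delta\dot w=F\delta w+Be,\qquad \delta r=L\delta w+K_\infty e,\tag{A1}$$
where $e=\delta s(t-T)-\delta s(t)$ and $\delta s=q^\top\delta x$. For an admissible filter, every real solution approaches $\beta(\dot\xi,0)$, where $\beta\in\mathbb R$ is the asymptotic phase shift.

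Suppose that $a^\top F=ik\Omega\,a^\top$ for a vector $a\ne0$. Then
$$e^{-ik\Omega t}a^\top\delta w(t)+\int_{t-T}^te^{-ik\Omega t'}a^\top B\,\delta s(t')\,dt'$$
is conserved. On real solutions, its value must be a real multiple of its value $Ta^\top By_k$ on $(\dot\xi,0)$. For $k=0$, this would force it to vanish for all initial data, which is false. For $k\ne0$, the real and imaginary parts of $a$ are independent, so it takes all complex values, again a contradiction. Thus $F$ has no eigenvalue in $i\Omega\mathbb Z$.

Let $\eta(t)$ be the periodic solution of $\dot\eta=-F^\top\eta-L^\top z$. Using $\dot v=-A^\top v$, differentiation shows that
$$\mathcal J=v^\top\delta x+\eta^\top\delta w+\int_{t-T}^t\big(\eta^\top B+z^\top K_\infty\big)\delta s\,dt'$$
is conserved.

If $\omega(t)$ is the periodic solution of $\dot\omega=F\omega+By$, integration by parts gives $\int_0^T\eta^\top By\,dt=\int_0^Tz^\top L\omega\,dt$. The value of $\mathcal J$ on $(\dot\xi,0)$ is therefore
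$$\mathcal J_0=1+\int_0^Tz^\top(L\omega+K_\infty y)\,dt=1+T\sum_kz_{-k}^\top K(ik\Omega)y_k .$$
A kick $\delta x_0$ at time $t_0$, with unperturbed past, has $\mathcal J=v^\top(t_0)\delta x_0=\beta\mathcal J_0$. Hence $\mathcal J_0\ne0$ and the PRC is $v/\mathcal J_0$. This proves Eq. (5).

## Appendix B: Proof of the stability criterion

The nonzero spectrum of the monodromy operator of Eq. (A1) consists of isolated eigenvalues of finite multiplicity [15]. Every multiplier of modulus at least $1$, other than $1$ itself, is $e^{\lambda T}$ with $\lambda\in S\setminus\{0\}$. It corresponds to a nonzero solution $(\delta x,\delta w,\delta r)=e^{\lambda t}(x,w,u)$ with periodic $x,w,u$.

Since $e^{\lambda T}$ is not a multiplier of the free cycle, the equation $(\partial_t+\lambda-A)x=pu$ determines $x$ uniquely. Moreover,
$$(1-e^{-\lambda T})q^\top x=M(\lambda)u.$$
This follows from variation of constants for $\operatorname{Re}\lambda>0$, and by continuity on the imaginary axis. Such Floquet solutions therefore correspond exactly to nonzero solutions of Eq. (10).

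The multiplier $1$ fails to be algebraically simple exactly when there is a second eigenvector, or a generalized eigenvector over $(\dot\xi,0)$. Equivalently, there is a solution
$$(\delta x,\delta w)=(\beta t\dot\xi+x,\ w),$$
with $x,w$ periodic, that is not a multiple of $(\dot\xi,0)$.

For such a solution, $e=-\beta Ty$ and $u=\delta r$ is periodic. The equation $\dot x=Ax+pu-\beta\dot\xi$ has a periodic solution if and only if $\beta T=\int_0^Tz^\top u\,dt$. With this value of $\beta$, Eq. (8) gives $e=-M(0)u$, and the remaining equations are Eq. (10) at $\lambda=0$. The solution is a multiple of $(\dot\xi,0)$ exactly when $(w,u)=0$. This proves Lemma 1. ∎

## Appendix C: Choice of the gains along the chain of harmonics

Let $\mathcal I$ consist of $0$, the partial sums in Eq. (16), and their negatives. Join distinct $k,l\in\mathcal I$ when $k-l\in H$. This graph is connected. By Eq. (9), for all sufficiently small $\lambda\ne0$,
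$$M_{kl}(\lambda)M_{lk}(\lambda)\ne0\quad\text{on every edge}.$$

Fix such a $\lambda$, and regard $\Delta$ as a polynomial in $(X_k)_{k\in\mathcal I}$, with all other entries zero. We claim that it is irreducible and depends on $X_0$. This is a simple case of a classical property of irreducible matrices [17].

Since $\Delta$ is affine in each variable, two factors cannot share a variable. If the claim failed, we could split $\mathcal I$ into two nonempty parts and write $\Delta$ as a product of polynomials in the respective variables. Choose an edge $\{k,l\}$ between the parts and set the other variables to zero. What remains is
$$(1+M_{kk}X_k)(1+M_{ll}X_l)-M_{kl}M_{lk}X_kX_l ,$$
which is not such a product. This proves the claim. By Eq. (12), the polynomials $\Delta|_{X_0=0}$ and $N$ are therefore coprime.

Let $\Pi$ be the complex affine hyperplane of diagonals $D$ supported on $\mathcal I\setminus\{0\}$ with $\Delta(0,D)=0$. It contains $D^*$, and $\Delta(0,\zeta D)=1-\zeta$ on it. For $(\lambda,D)$ near $(0,D^*)$, the equation $\Delta(\lambda,\zeta D)=0$ has a unique root $\zeta=Z(\lambda,D)$ near $1$. This root is simple and holomorphic.

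The map $(\zeta,D)\mapsto\zeta D$ is locally biholomorphic near $(1,D^*)$. For our fixed small $\lambda$, the points $Z(\lambda,D)D$ therefore fill an open piece of the hypersurface $\Delta|_{X_0=0}=0$. By coprimality, $N$ does not vanish identically on this piece.

Thus $D\mapsto N(\lambda,Z(\lambda,D)D)$ is a nonzero holomorphic function near $D^*$ in $\Pi$. It cannot vanish identically on the real form $\{D_{-l}=\bar D_l\}$ of $\Pi$. Choose $D$ in this real form where it is nonzero.

For this $D$, the holomorphic function $\lambda\mapsto N(\lambda,Z(\lambda,D)D)$ is not identically zero. It is real for real $\lambda$, and it vanishes at $\lambda=0$ by Eq. (13). It therefore equals $c\lambda^j+O(\lambda^{j+1})$ with real $c\ne0$ and $j\ge1$. Since the root is simple, $|\zeta-Z|=O(|\Delta(\lambda,\zeta D)|)$ near $(0,1)$. This gives Eq. (17) and proves Lemma 3. ∎
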